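# The exact minimax risk of quadratic functional estimation for circular convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The squared $L^2$-distance between a circular density and the uniform density is to be estimated from observations with additive measurement error. Schluttenhofer and Johannes found the order of the minimax risk over ellipsoids. We determine this risk up to a factor $1+o(1)$, below, at and above the elbow. Below the elbow the constant has two factors. One is the minimax risk for the total drift of a Brownian motion under a moment constraint. The other comes from a least favourable density, which need not be uniform. We construct an estimator attaining the constant and prove that, below the elbow, no U-statistic of order two attains it. The results cover Sobolev ellipsoids of every positive smoothness, unbounded error densities and direct observations.

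## 1 Introduction

**The statistical model.** We observe independent copies $Y_1,\dots,Y_n$ of $Y=X+\varepsilon \bmod 1$. Here $X$ has an unknown density $f\in L^2=L^2([0,1))$, and the error $\varepsilon$ is independent of $X$ with known law $\varphi$. Put $e_j(x)=e^{2\pi ijx}$, $f_j=\int f e_{-j}$ and $\varphi_j=\mathbb E e_{-j}(\varepsilon)$. The density $g=f*\varphi$ of $Y$ has coefficients $g_j=f_j\varphi_j$. We assume $\varphi_j\ne0$ for all $j$. The law $\varphi$ need not have a density.

**Related literature.** For direct observations, Bickel and Ritov (1988) found the elbow in the rate at smoothness $1/4$. Above it efficient estimators exist; see also Laurent (1996). Butucea (2007) obtained rates, and efficiency above the elbow, for deconvolution on the line. The circular model is studied by Schluttenhofer and Johannes (2020a,b). Kroll (2019) and Neubert, Comte and Johannes (2024) give rates for partially unknown operators and multiplicative errors, respectively.

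Less is known about constants below the elbow. In a Gaussian model, Donoho and Nussbaum (1990) found the minimax constant among *quadratic* estimators, by treating the target as a linear functional of the squared coefficients. We use this idea throughout. Butucea and Meziani (2011) computed the risk of a quadratic estimator in Gaussian inverse problems and conjectured that its constant is sharp. Klemelä (2006) obtained sharp constants for the adaptive problem, whose rate is slower by a logarithmic factor. Cai and Low (2005) showed that nonquadratic estimators can improve the rate on sets that, unlike ellipsoids, are not quadratically convex. To our knowledge, the minimax constant among all estimators on a Sobolev ellipsoid was unknown at and below the elbow, even without measurement error.

**Quadratic functional estimation.** Let $R>0$, let $(a_j)_{j\ge1}$ be positive and non-increasing with limit zero, and put $a_{-j}=a_j$. The class
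$$\mathcal E=\{f\text{ a density}:\|f\|_a\le R\},\qquad \|f\|_a^2=\sum_{j\ne0}a_j^{-2}|f_j|^2,$$
is compact in $L^2$. The target is $q^2(f)=\|f-1\|_2^2$, and the maximal and minimax risks are
$$r^2(\hat q^2,\mathcal E)=\sup_{f\in\mathcal E}\mathbb E_f(\hat q^2-q^2(f))^2,\qquad r^2(\mathcal E)=\inf_{\hat q^2}r^2(\hat q^2,\mathcal E).$$
Define
$$S_k=\sum_{0<|j|\le k}|\varphi_j|^{-4},\qquad \nu_k^4=\frac{S_k}{n^2},\qquad \rho^4=\min_{k\ge1}(a_k^4\vee\nu_k^4),$$
$$\hat q_k^2=\frac1{n(n-1)}\sum_{l\ne l'}\sum_{0<|j|\le k}\frac{e_j(Y_l-Y_{l'})}{|\varphi_j|^2}.$$
For a bounded error density, Theorem 2.4 of Schluttenhofer and Johannes (2020a) uses $\hat q_k^2$ to show
$$r^2(\mathcal E)\le C\Big(\rho^4\vee\max_{j\geq 1}\Big\{a_j^4\wedge\frac{a_j^2}{n|\varphi_j|^2}\Big\}\Big).\tag{1.1}$$
Their lower bound has the same order when $\sum_ja_j^2<\infty$ and a balance condition holds.

**Methodology.** On the clock $t=\nu_k^4/\rho^4$, the increments of $k\mapsto\hat q_k^2/\rho^2$ turn out to behave like those of a Brownian motion with nonnegative drift. This leads to the following *Brownian problem*. For a standard Brownian motion $W$, observe
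$$V(t)=\int_0^t\mu(x)\,dx+\sqrt v\,W(t),\quad t\ge0,\qquad\text{where }\ \mu\ge0,\quad \int_0^\infty t^\beta\mu(t)\,dt\le L,\tag{1.2}$$
and $\mu$ is integrable. Estimate $\int_0^\infty\mu$ under squared loss.

Let $M_\beta$ be the minimax risk for $L=v=1$. We rescale as in Donoho and Low (1992). With $\ell=(L^2/v)^{1/(2\beta+1)}$, the process $V(\ell\,\cdot)/\sqrt{v\ell}$ satisfies (1.2) with $L=v=1$. Hence the minimax risk in (1.2) is
$$M_\beta\,\Gamma(L,v),\qquad \Gamma(L,v)=(Lv^\beta)^{2/(2\beta+1)}.\tag{1.3}$$
Near a density $f$, the relevant parameters are the unused part of the smoothness constraint and the noise level:
$$L(f)=R^2-\|f\|_a^2,\qquad v(f)=2\|g\|_2^2,\qquad \Gamma(f)=\Gamma(L(f),v(f)).$$
The low frequencies contribute the efficient variance
$$\sigma^2(f)=4\operatorname{var}_f h^f(Y),\qquad h^f=\sum_{j\ne0}(f_j/\overline{\varphi_j})\,e_j .$$

**Minimax results.** Write $x_n\simeq y_n$ if $x_n/y_n\to1$. For $\beta>0$ consider the following conditions.

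- **(A$_\beta$)** $|\varphi_{j+1}/\varphi_j|\to1$ as $j\to\infty$, and $a_k^2/a_l^2\to t^\beta$ whenever $k,l\to\infty$ with $S_l/S_k\to t\in(0,\infty)$.
- **(B)** $\sum_{j\geq1}(a_j/|\varphi_j|)^6<\infty$.

We assume (A$_\beta$), and in addition (B) if $\beta=1/2$. For $\beta>1/2$, (B) is automatic by Lemma A.1(c). These assumptions hold with $\beta=2s/(4p+1)$ whenever $a_j\simeq j^{-s}$ and $|\varphi_j|\simeq cj^{-p}$, for all $s>0$ and $p\ge0$. The elbow is at $\beta=1/2$.

Our main result, Theorem 3.2, sharpens (1.1) to
$$r^2(\mathcal E)\simeq\Psi_n:=\begin{cases}M_\beta\,\rho^4\max_{f\in\mathcal E}\Gamma(f),&\beta<1/2,\\[1mm] \max_{f\in\mathcal E}\{\sigma^2(f)/n+M_\beta\,\rho^4\,\Gamma(f)\},&\beta\ge1/2.\end{cases}\tag{1.4}$$
Unlike (1.1), this statement is asymptotic and asks for regular sequences. It needs neither a bounded error density nor $\sum_j a_j^2<\infty$.

We have no closed form for $M_\beta$. It is a limit of finite-dimensional Gaussian minimax risks (Lemma A.2), and Lemma A.3 gives
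$$(2\beta+1)\,\mathbb E\operatorname{sech}^2\!\big(2\beta+W(2\beta)\big)\le\frac{M_\beta}{Q_\beta}<1,\qquad Q_\beta=\frac{2\beta+1}4\Big(\frac{4\beta}{(\beta+1)(2\beta+1)}\Big)^{\frac{2\beta}{2\beta+1}}.\tag{1.5}$$
The left side is about $0.90$ at $\beta=1/2$ and tends to $1$ as $\beta\to0$.

For $\beta<1/2$, every quadratic estimator asymptotically exceeds the minimax risk by at least the factor $Q_\beta/M_\beta>1$ (Theorem 4.1). In particular, the analogue of the conjecture of Butucea and Meziani fails in the circular model.

**Outline of the paper.** Sections 2 and 3 prove the upper and lower bounds in (1.4). Section 3 also treats super smooth densities and severely ill-posed models. Section 4 concerns quadratic estimators. The appendix collects the facts about the sequences and the Brownian problem.

## 2 Upper bound for the estimation risk

The assumptions of (1.4) are in force unless stated otherwise. Let $h_k^f$ be the part of $h^f$ with $|j|\le k$. The Hoeffding decomposition reads
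$$\hat q_k^2-\sum_{0<|j|\le k}|f_j|^2=\frac2n\sum_{l=1}^n\{h_k^f(Y_l)-\mathbb E_fh_k^f(Y)\}+U_k,\qquad \mathbb E_fU_k^2\le\frac{v(f)S_k}{n(n-1)},\tag{2.1}$$
with centred, uncorrelated terms on the right. The bound on $U_k$ holds because every real even trigonometric polynomial $K$ satisfies
$$\mathbb E_fK(Y_1-Y_2)^2=\sum_l|g_l|^2\sum_jK_jK_{j+l}\le\|g\|_2^2\|K\|_2^2.\tag{2.2}$$

Put $B_k=\sum_{0<|j|\le k}(a_j/|\varphi_j|)^4$. For $f\in\mathcal E$, the Hausdorff–Young and Hölder inequalities give
$$\int(h_k^f)^2g\le\|h_k^f\|_4^2\|g\|_2\le R^2B_k^{1/2}\|g\|_2,\qquad \|h^f-h_k^f\|_3\le R\Big(\sum_{|j|>k}\frac{a_j^6}{|\varphi_j|^6}\Big)^{1/6}.\tag{2.3}$$
The second bound also applies to the Fourier tail of $g$, since $|\varphi_j|\le1$. Under (B), therefore, $f\mapsto h^f$ and $f\mapsto g$ are continuous from $\mathcal E$ to $L^3$. It follows that $\sigma^2$ is continuous and that $4\operatorname{var}_fh_k^f(Y)\to\sigma^2(f)$ uniformly on $\mathcal E$. As $L$ is upper semicontinuous, the maxima in (1.4) exist.

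We now split the critical frequencies into blocks. Fix $m\in\mathbb N$, put $N=2m^2$, and for $0\le i\le N$ define
$$t_i=2^{-m+i/m},\qquad k_i=\min\{k:\nu_k^4\ge t_i\rho^4\}.$$
For $1\le i\le N$ let $\Delta_i=t_i-t_{i-1}$, $J_i=\{j:k_{i-1}<|j|\le k_i\}$ and
$$u_i(f)=\rho^{-2}\sum_{j\in J_i}|f_j|^2,\qquad Z_i=\rho^{-2}(\hat q_{k_i}^2-\hat q_{k_{i-1}}^2).$$
For $u\in[0,\infty)^N$ write $|u|=\sum_iu_i$, and let $\Theta_m(L)=\{u\in[0,\infty)^N:\sum_it_i^\beta u_i\le L\}$.

Put $w_j=(n\rho^2|\varphi_j|^2)^{-1}$. Given real $c_1,\dots,c_N$, let $K$ have coefficients $K_j=c_iw_j$ on $J_i$ and zero elsewhere. Then
$$\sum_ic_iZ_i=\frac2{n-1}\sum_{l'<l}K(Y_l-Y_{l'}).$$
With $\alpha=\sum_ic_i^2\Delta_i$, Lemma A.1 yields, for every fixed $l$,
$$\max_j|K_j|\to0,\qquad\|K\|_2^2\to\alpha,\qquad\|K\|_\infty\le\sqrt{2k_N}\,\|K\|_2=o(n),\qquad\sum_j(K_{j+l}-K_j)^2\to0.\tag{2.4}$$
For the last assertion, note that $w_{j+l}/w_j\to1$ uniformly in $|j|>k_0$, and that only boundedly many pairs $(j,j+l)$ cross a block boundary.

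**Proposition 2.1 (Limit law of the block statistics).** *Let $f^{(n)}\in\mathcal E$ converge to $f$ in $L^2$, and put $g^{(n)}=f^{(n)}*\varphi$.*

*(i) The integral operator $\mathsf K$ on $L^2(g^{(n)})$ with kernel $K(y-y')$ satisfies $\|\mathsf K\|_{\rm op}\to0$ and $\|\mathsf K\|_{\rm HS}^2\to\alpha v(f)/2$.*

*(ii) For every bounded measurable real function $\psi$, under $\mathbb P_{f^{(n)}}$,*
$$\Big(n^{-1/2}\sum_l\{\psi(Y_l)-\mathbb E\psi(Y)\},\ Z-u(f^{(n)})\Big)\Rightarrow\mathcal N(0,\operatorname{var}_f\psi(Y))\otimes\bigotimes_{i=1}^N\mathcal N(0,v(f)\Delta_i).$$

*Proof of Proposition 2.1.* **Operator bounds.** By (2.4), $\sum_jK_jK_{j+l}\to\alpha$ for each $l$, and these sums are uniformly bounded. Also $(|g_l^{(n)}|^2)_l$ converges in $\ell^1$. So (2.2) gives the Hilbert–Schmidt limit.

Define $\mathsf T:\ell^2\to L^2(g^{(n)})$ by $\mathsf Tx=\sum_j|K_j|^{1/2}x_je_j$. Hausdorff–Young and Hölder give $\|\mathsf Tx\|_4^2\le\|K\|_2\|x\|^2$. Thus, for every $A>0$,
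$$\int|\mathsf Tx|^2g^{(n)}\le\Big(A\max_j|K_j|+\|K\|_2\,\|(g^{(n)}-A)_+\|_2\Big)\|x\|^2.$$
Letting $n\to\infty$ and then $A\to\infty$ shows $\|\mathsf T\|_{\rm op}\to0$. Since $\mathsf K=\mathsf T\operatorname{diag}(\operatorname{sgn}K_j)\mathsf T^*$, this proves (i).

**The linear part.** The function $F=K*g^{(n)}$ equals $\mathsf Tx$ for an $x$ with
$$\|x\|^2=\sum_j|K_j||g_j^{(n)}|^2\le\max_i|c_i|\,\frac{R^2a_{k_0}^2}{n\rho^2}=O(1/n).$$
Hence $n\mathbb EF(Y)^2\to0$. Let $H(y,y')=K(y-y')-F(y)-F(y')+\mathbb EF(Y)$. Then
$$\sum_ic_i\{Z_i-u_i(f^{(n)})\}=\frac2{n-1}\sum_{l'<l}H(Y_{l'},Y_l)+o_P(1).$$
The operator $\mathsf H$ with kernel $H$ is the compression of $\mathsf K$ to centred functions. So $\|\mathsf H\|_{\rm op}\to0$ and $\mathbb EH(Y_1,Y_2)^2\to\alpha v(f)/2$.

**The martingale.** We follow the method of Hall (1984). Put $G(y,y')=\mathbb EH(y,Y)H(y',Y)$. Then
$$\mathbb EG(Y_1,Y_2)^2\to0,\qquad \mathbb EH(Y_1,Y_2)^4=o(n^2),\qquad \mathbb EG(Y,Y)^2=o(n).\tag{2.5}$$
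The first expectation is at most $\|\mathsf H\|_{\rm op}^2\|\mathsf H\|_{\rm HS}^2$. The second claim follows from $\|H\|_\infty\le4\|K\|_\infty=o(n)$. For the third, $\|F\|_\infty\le\|K\|_2\|g^{(n)}\|_2=O(1)$ gives
$$G(y,y)\le2(K^2*g^{(n)})(y)+O(1)\le2\|K\|_\infty\|K\|_2\|g^{(n)}\|_2+O(1)=o(n),$$
while $\mathbb EG(Y,Y)=O(1)$.

Consider the martingale differences
$$D_l=n^{-1/2}\{\psi(Y_l)-\mathbb E\psi(Y)\}+\frac2{n-1}\sum_{l'<l}H(Y_{l'},Y_l).$$
Conditioning on $Y_l$ and using (2.5),
$$\sum_l\mathbb ED_l^4\le C\{n^{-1}+n^{-2}\mathbb EH(Y_1,Y_2)^4+n^{-1}\mathbb EG(Y,Y)^2\}\to0.$$
The conditional variances add up to
$$\operatorname{var}\psi(Y)+\frac4{(n-1)\sqrt n}\sum_l(n-l)(\mathsf H\psi)(Y_l)+\frac4{(n-1)^2}\sum_{l,l'}(n-l\vee l')G(Y_l,Y_{l'}).$$
The mean of this sum tends to $\operatorname{var}_f\psi(Y)+\alpha v(f)$. Its variance is at most
$$C\{\|\mathsf H\|_{\rm op}^2+n^{-1}\mathbb EG(Y,Y)^2+\mathbb EG(Y_1,Y_2)^2\}\to0.$$
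A martingale array satisfying Lyapunov's condition, whose summed conditional variances converge in probability to a constant, is asymptotically normal with that variance (Hall and Heyde, 1980, Corollary 3.1). The Cramér–Wold device gives (ii). ∎

Our estimator first estimates $L(f)$ and $v(f)$, and then applies a nearly minimax rule for the Brownian problem to $Z$. Let $\hat g_j=n^{-1}\sum_le_{-j}(Y_l)$ and $\bar v=2(1+R^2a_1^2)$. Choose $d_n\to\infty$ so slowly that $d_n\le k_0$ and $\sum_{j=1}^{d_n}a_j^{-2}|\varphi_j|^{-2}=o(n)$. Put
$$\hat L=\Big(R^2-\sum_{0<|j|\le d_n}\frac{|\hat g_j|^2}{a_j^2|\varphi_j|^2}\Big)_+,\qquad \hat v=\bar v\wedge2\sum_{|j|\le d_n}|\hat g_j|^2.$$
With the bounded continuous rule $\delta_m$ of Lemma A.2(b), define
$$\tilde q_m^2=\hat q_{k_0}^2+\rho^2\,\delta_m(Z,\hat L,\hat v).\tag{2.6}$$

Both bounds are proved along subsequences. Put $b_n=\rho^4+1/n$. It suffices to consider subsequences on which $\rho^4/b_n\to\lambda\in[0,1]$. On these,
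$$\Psi_n/b_n\to\Psi(\lambda):=\max_{f\in\mathcal E}\{(1-\lambda)\sigma^2(f)+\lambda M_\beta\Gamma(f)\}.\tag{2.7}$$
For $\beta<1/2$, Lemma A.1(b) forces $\lambda=1$, and the first term is omitted. In all cases the possible values of $\Psi(\lambda)$ are bounded away from zero and infinity.

**Proposition 2.2 (Sharp upper bound).** *We have $\limsup_{m\to\infty}\limsup_{n\to\infty}r^2(\tilde q_m^2,\mathcal E)/\Psi_n\le1$.*

*Proof of Proposition 2.2.* **Reduction step.** Fix $m$ and any sequence $f^{(n)}\in\mathcal E$. Put
$$L_n=R^2-\sum_{0<|j|\le d_n}a_j^{-2}|f_j^{(n)}|^2.$$
Since $d_n\le k_0$, we have $\sum_i\rho^2a_{k_{i-1}}^{-2}u_i(f^{(n)})\le L_n$. Passing to a subsequence, we may assume (2.7) and
$$f^{(n)}\to f,\qquad L_n\to L',\qquad u(f^{(n)})\to u.$$
Fatou's lemma gives $L'\le L(f)$, and Lemma A.1(a) gives $u\in\Theta_m(2^{\beta/m}L')$. Since $\mathbb E|\hat g_j-g_j^{(n)}|^2\le1/n$, the choice of $d_n$ implies $(\hat L,\hat v)\to(L',v(f))$ in probability.

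**Remainder terms.** Below, $\eta_m$ denotes numbers that tend to zero as $m\to\infty$ and do not depend on the subsequence or on $f^{(n)}$. Let $\psi=0$ if $\beta<1/2$, and $\psi=2h_m^f$ otherwise. We claim that
$$\tilde q_m^2-q^2(f^{(n)})=\frac1n\sum_l\{\psi(Y_l)-\mathbb E\psi(Y)\}+\rho^2\{\delta_m(Z,\hat L,\hat v)-|u(f^{(n)})|\}+\mathrm{Rem}\tag{2.8}$$
with $\limsup_n\mathbb E\,\mathrm{Rem}^2/b_n\le\eta_m$. By (2.1), the remainder has three parts.

1. The degenerate term satisfies $\mathbb EU_{k_0}^2\le(\bar v2^{-m}+o(1))\rho^4$.
2. The omitted frequencies contribute at most $R^2a_{k_N}^2\simeq R^22^{-m\beta}\rho^2$ in absolute value.
3. The remaining linear term has variance at most $n^{-1}\int(2h_{k_0}^{f^{(n)}}-\psi)^2g^{(n)}$. For $\beta<1/2$, (2.3) and Lemma A.1(c) bound this by $Ca_{k_0}^2\nu_{k_0}^2\simeq C2^{-m(1/2-\beta)}\rho^4$. For $\beta\ge1/2$, it is at most $Cn^{-1}(\|h^f-h_m^f\|_3^2+o(1))$, and (2.3) applies.

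**Main terms.** By Proposition 2.1 and the continuity of $\delta_m$, the first two terms of (2.8), divided by $\sqrt{b_n}$, converge jointly in law to independent variables. The first is centred with bounded fourth moment, and the second is bounded. So the second moment of their sum converges. By Lemma A.2(b), its limit is at most
$$(1-\lambda)\operatorname{var}_f\psi(Y)+\lambda\{M_\beta\Gamma(2^{\beta/m}L',v(f))+1/m\}\le\Psi(\lambda)+\eta_m .$$
Minkowski's inequality completes the proof. ∎

## 3 Lower bound for the estimation risk

We show that the discretised Brownian problem is a limit of mixture experiments inside $\mathcal E$. Gaussian limits of mixture likelihood ratios are familiar from minimax testing (Ermakov, 1990; Ingster and Suslina, 2003). Here we need them jointly for many mixtures, around a non-uniform density.

**Proposition 3.1 (Sharp lower bound).** *We have $\liminf_{n\to\infty}r^2(\mathcal E)/\Psi_n\ge1$.*

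*Proof of Proposition 3.1.* **Reduction step.** Assume (2.7). Taking a Fejér mean of $f\in\mathcal E$ and mixing it with the uniform density approximates $f$ in $L^2$ without increasing $\|f\|_a$. Hence it suffices to fix a strictly positive trigonometric polynomial $f^\circ\in\mathcal E$ and a number $0<L<L(f^\circ)$, and to prove
$$\liminf_n r^2(\mathcal E)/b_n\ge(1-\lambda)\sigma_\circ^2+\lambda M_\beta\Gamma(L,v),\qquad \sigma_\circ^2=\sigma^2(f^\circ),\quad v=v(f^\circ).\tag{3.1}$$
Let $d$ be the degree of $f^\circ$, let $g^\circ=f^\circ*\varphi\ge\min f^\circ>0$, and write $\mathbb P_\circ=\mathbb P_{f^\circ}$. Put $\psi=2(h^{f^\circ}-\int h^{f^\circ}g^\circ)$, so that $\int\psi^2g^\circ=\sigma_\circ^2$.

**Definition of the mixtures.** Fix $m$, $\theta\in\mathbb R$ and $u\in\Theta_m(L)$. Define $K$ as in Section 2 with $c_i=2u_i/(v\Delta_i)$. Let $\xi$ be the centred real Gaussian trigonometric polynomial with covariance $K(y-y')/n$. Its coefficients are uncorrelated, with $\mathbb E|\xi_j|^2=K_j/n$. Set
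$$g=g^\circ(1+\theta n^{-1/2}\psi+\xi),\qquad f=f^\circ+\theta n^{-1/2}\dot f+\zeta,$$
where $\dot f_j=(\psi g^\circ)_j/\varphi_j$ and $\zeta_j=(\xi g^\circ)_j/\varphi_j$. Then $f$ is real and $f*\varphi=g$.

For large $n$ we have $k_0>3d$. Then $\int\xi g^\circ=\int\xi\psi g^\circ=0$, the fixed polynomial $\dot f$ has degree at most $2d$, and $\zeta$ has only frequencies $2d<|j|\le k_N+d$.

**Membership of the class.** Let $J$ be a symmetric subset of $\{|j|\le k_N+d\}$. By (2.4), Lemma A.1(a) and Cauchy–Schwarz,
$$\mathbb E\,\rho^{-2}\sum_{j\in J}|\zeta_j|^2=\sum_{|l|\le d}|g_l^\circ|^2\sum_{j\in J}w_jK_{j-l}=\frac v2\sum_{j\in J}w_jK_j+o(1).$$
The covariance operator $\Sigma$ of $\zeta/\rho$ on $L^2$ therefore has bounded trace. Moreover,
$$\|\Sigma\|_{\rm op}\le\|g^\circ\|_\infty^2\,\max_{|j|\le k_N+d}w_j\,\max_jK_j\to0.$$
The variance of $\rho^{-2}\sum_{j\in J}|\zeta_j|^2$ is at most $2\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma$. Hence, in probability,
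$$\rho^{-2}\sum_{j\in J_i}|\zeta_j|^2\to u_i,\qquad \rho^{-2}\sum_{j\notin\bigcup_iJ_i}|\zeta_j|^2\to0.\tag{3.2}$$

The coefficients $\zeta_j$ and $\zeta_{j'}$ are uncorrelated for $|j-j'|>2d$. So $\operatorname{var}\zeta(x)\le(4d+1)\mathbb E\|\zeta\|_2^2=O(\rho^2)$, uniformly in $x$. The degree of $\zeta$ is eventually at most $n^2$. By Bernstein's inequality for trigonometric polynomials, $\|\zeta\|_\infty$ is then at most twice the maximum of $|\zeta|$ over $8n^2$ equidistant points. A Gaussian union bound and Lemma A.1(b) give
$$\|\zeta\|_\infty=O_P(\rho\sqrt{\log n})=o_P(1),\qquad \|\xi\|_\infty\le\|\zeta\|_\infty/\min g^\circ=o_P(1).\tag{3.3}$$

Let $\Omega_n$ be the event that all errors in (3.2) and both norms in (3.3) lie below a sufficiently slowly vanishing sequence. Then $\mathbb P(\Omega_n)\to1$, and $\Omega_n$ is invariant under $\xi\mapsto-\xi$. Uniformly on $\Omega_n$, the following hold.

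- (a) $\int f=1$ and $\|f-f^\circ\|_\infty\to0$, so $f$ is eventually a density.
- (b) $\|f\|_a^2\le\|f^\circ\|_a^2+\sum_it_i^\beta u_i+o(1)$ by Lemma A.1(a), so eventually $f\in\mathcal E$.
- (c) $u(f)\to u$ and $q^2(f)-q^2(f^\circ)=\theta\sigma_\circ^2n^{-1/2}+|u|\rho^2+o(\sqrt{b_n})$.

In (c) we used $2\int f^\circ\dot f=2\int h^{f^\circ}\psi g^\circ=\sigma_\circ^2$. Let $\mathbb P_{\theta,u}$ be the mixture of $\mathbb P_f$ over $\xi$, conditionally on $\Omega_n$, and put $\Lambda_{\theta,u}=d\mathbb P_{\theta,u}/d\mathbb P_\circ$.

**Bound of the $\chi^2$-divergence.** Let $g'$ be formed from an independent copy $\xi'$ of $\xi$. If both copies lie in $\Omega_n$, then
$$0\le\int\frac{gg'}{g^\circ}=1+\frac{\theta^2\sigma_\circ^2}n+\int\xi\xi'g^\circ.$$
Let $\lambda_r$ be the eigenvalues of $\mathsf K$ on $L^2(g^\circ)$. In that space $\xi$ has covariance operator $\mathsf K/n$. Using $1+x\le e^x$ and diagonalising, we obtain for large $n$
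$$\mathbb E_\circ\Lambda_{\theta,u}^2\le\frac{e^{\theta^2\sigma_\circ^2}}{\mathbb P(\Omega_n)^2}\,\mathbb E\exp\Big(n\int\xi\xi'g^\circ\Big)=\frac{e^{\theta^2\sigma_\circ^2}}{\mathbb P(\Omega_n)^2}\prod_r(1-\lambda_r^2)^{-1/2}.$$
Put $\tau_u^2=\sum_iu_i^2/(v\Delta_i)$. Proposition 2.1(i) gives $\max_r|\lambda_r|\to0$ and $\sum_r\lambda_r^2\to2\tau_u^2$. Thus
$$\limsup_n\mathbb E_\circ\Lambda_{\theta,u}^2\le\exp(\theta^2\sigma_\circ^2+\tau_u^2).\tag{3.4}$$

**Identification of the likelihood ratios.** Let $T_n=(n^{-1/2}\sum_l\psi(Y_l),Z)$. Proposition 2.1(ii) applies along every sequence of realisations from $\Omega_n$. So under $\mathbb P_{\theta,u}$,
$$T_n\Rightarrow\mathcal N_{\theta,u}:=\mathcal N(\theta\sigma_\circ^2,\sigma_\circ^2)\otimes\bigotimes_i\mathcal N(u_i,v\Delta_i),$$
and under $\mathbb P_\circ$ the limit is $\mathcal N_{0,0}$. The continuous density $\ell_{\theta,u}=d\mathcal N_{\theta,u}/d\mathcal N_{0,0}$ has second moment exactly equal to the right side of (3.4).

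Drop the subscripts on $\Lambda$ and $\ell$, and fix $A>0$. Expand the square below and use $\mathbb E_\circ[\Lambda\,(\ell\wedge A)(T_n)]=\mathbb E_{\theta,u}(\ell\wedge A)(T_n)$. This gives
$$\limsup_n\mathbb E_\circ\{\Lambda-(\ell\wedge A)(T_n)\}^2\le\int(\ell-\ell\wedge A)^2\,d\mathcal N_{0,0}.$$
Letting $A\to\infty$ proves
$$\Lambda_{\theta,u}-\ell_{\theta,u}(T_n)\to0\quad\text{in }\mathbb P_\circ\text{-probability}.\tag{3.5}$$

**The Bayes risk.** Let $\pi$ be a finitely supported prior on $\mathbb R\times\Theta_m(L)$, and put $x_{\theta,u}=\sqrt{1-\lambda}\,\theta\sigma_\circ^2+\sqrt\lambda\,|u|$. By (a)–(c) and Minkowski's inequality,
$$\liminf_n\frac{r^2(\mathcal E)}{b_n}\ge\liminf_n\mathbb E_\circ\min_{y\in\mathbb R}\sum_{\theta,u}\pi(\theta,u)\Lambda_{\theta,u}(y-x_{\theta,u})^2.$$
The minimum can be restricted to a fixed compact interval, so it is a nonnegative continuous function of the likelihood ratios. By (3.5) and the portmanteau theorem, the right side is at least the Bayes risk for $x_{\theta,u}$ in the experiment $(\mathcal N_{\theta,u})$.

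Under a product prior, $\theta$ and $u$ are independent a posteriori, so the Bayes risks for the two summands of $x_{\theta,u}$ add. Their suprema over finitely supported priors are $(1-\lambda)\sigma_\circ^2$ and $\lambda M^{(m)}(L,v)$, with $M^{(m)}$ as in Lemma A.2. Letting $m\to\infty$ gives (3.1). ∎

**Theorem 3.2 (Exact minimax risk of estimation).** *Assume (A$_\beta$) for some $\beta>0$, and also (B) if $\beta=1/2$. Then $r^2(\mathcal E)\simeq\Psi_n$, with $\Psi_n$ as in (1.4). The estimator (2.6) attains this risk if $m=m_n\to\infty$ sufficiently slowly.*

*Proof of Theorem 3.2.* Combine Propositions 2.2 and 3.1 with a diagonal choice of $m_n$. ∎

Two of the examples of Schluttenhofer and Johannes (2020a) fall outside (A$_\beta$). In each of them one source of error dominates, and standard arguments suffice; compare Butucea (2007). We include them for completeness.

**Proposition 3.3 (Dominant variance or dominant bias).** *Without assuming (A$_\beta$), the following hold.*

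*(i) If $\sum_{j\geq1}(a_j/|\varphi_j|)^4<\infty$, then $nr^2(\mathcal E)\to\max_{\mathcal E}\sigma^2$.*

*(ii) If $a_j\simeq j^{-s}$ and $-\log|\varphi_j|\simeq cj^p$ with $s,c,p>0$, then $r^2(\mathcal E)\simeq\frac14R^4x_n^{-4s}$, where $x_n=(\log n/(2c))^{1/p}$.*

*Proof of Proposition 3.3.* (i) Condition (B) holds. Also $a_k^4S_k\le a_k^4S_d+B_k-B_d$ for $d\le k$, so $a_k^4S_k\to0$. For $\eta>0$, let $k$ be the largest integer with $S_k\le\eta n$. Then $na_{k+1}^4\le a_{k+1}^4S_{k+1}/\eta\to0$. By (2.1),
$$nr^2(\hat q_k^2,\mathcal E)\le\max_{\mathcal E}\sigma^2+\bar v\eta+o(1).$$
Let $\eta\to0$. For the lower bound, repeat the proof of Proposition 3.1 with $\xi=0$, $b_n=1/n$, $\lambda=0$ and $Z$ omitted. This uses only the ordinary central limit theorem.

(ii) For $k=\lfloor(1-\eta)x_n\rfloor$, the quantity $\nu_k$ is at most a negative power of $n$. The estimator $\hat q_k^2+R^2a_k^2/2$ has absolute bias at most $R^2a_k^2/2$. By (2.1) and (2.3), its variance is $O(\nu_k^2)$.

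For $l=\lceil(1+\eta)x_n\rceil$, the density $1+\sqrt2Ra_l\cos(2\pi l\,\cdot)$ eventually lies in $\mathcal E$ and has $q^2=R^2a_l^2$. The $\chi^2$-divergence of its sample from a uniform sample is $(1+R^2a_l^2|\varphi_l|^2)^n-1\to0$. The two-point bound gives $r^2(\mathcal E)\ge(1-o(1))R^4a_l^4/4$. Let $\eta\to0$. ∎

**Illustration 3.4.** The table lists asymptotic equivalents of $r^2(\mathcal E)$. Here $s>0$ is arbitrary and $\beta=2s/(4p+1)$. For polynomially decaying $|\varphi_j|$ we allow $p=0$.

| $a_j$ (smoothness) | $\lvert\varphi_j\rvert$ (ill-posedness) | range | $r^2(\mathcal E)\simeq$ |
|---|---|---|---|
| $j^{-s}$ | $cj^{-p}$ | $s<p+\frac14$ | $M_\beta\,(\max_{\mathcal E}\Gamma)\,\big(\frac{2}{(4p+1)c^4n^2}\big)^{4s/(4s+4p+1)}$ |
| $j^{-s}$ | $cj^{-p}$ | $s=p+\frac14$ | $\frac1n\max_{\mathcal E}\big\{\sigma^2(f)+\frac{2M_{1/2}}{c^2\sqrt{4p+1}}L(f)\lVert g\rVert_2\big\}$ |
| $j^{-s}$ | $cj^{-p}$ | $s>p+\frac14$ | $\frac1n\max_{\mathcal E}\sigma^2$ |
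| $j^{-s}$ | $e^{-j^p}$ | | $\frac14R^4(\frac12\log n)^{-4s/p}$ |
| $e^{-j^s}$ | $cj^{-p}$ | | $\frac1n\max_{\mathcal E}\sigma^2$ |

The maximum in the first row can often be evaluated. Let $\gamma=\max_{j\ge1}a_j^2|\varphi_j|^2$, attained at $j_0$, and put
$$x_*=\frac{(\beta\gamma R^2-1)_+}{\gamma(1+\beta)}.$$
The uniform density maximises $\Gamma$ if and only if $\beta\gamma R^2\le1$. More generally, whenever $2x_*a_{j_0}^2\le1$,
$$\max_{\mathcal E}\Gamma=\{(R^2-x_*)(2+2\gamma x_*)^\beta\}^{2/(2\beta+1)},$$
attained at $1+\sqrt{2x_*}\,a_{j_0}\cos(2\pi j_0\,\cdot)$. Thus, for large $R$, the hardest densities spend part of the smoothness constraint on raising the noise level. The calculations are in Section A.3.

## 4 Lower bound for quadratic estimators

Call an estimator *quadratic* if it has the form $\binom n2^{-1}\sum_{l'<l}\Phi_n(Y_{l'},Y_l)$ for a symmetric square-integrable kernel $\Phi_n$. The kernel may depend on $n$, $a$, $R$ and $\varphi$. This includes every $\hat q_k^2$ and all its weighted and recentred versions.

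**Theorem 4.1 (Quadratic estimators miss the minimax constant).** *Under (A$_\beta$) with $\beta<1/2$, every sequence of quadratic estimators satisfies*
$$\liminf_{n\to\infty}\frac{r^2(\hat q^2,\mathcal E)}{r^2(\mathcal E)}\ge\frac{Q_\beta}{M_\beta}>1.$$

*Proof of Theorem 4.1.* Use the mixtures from the proof of Proposition 3.1 with $\theta=0$. Let $H^\circ$ be the degenerate part of $\Phi_n$ under $g^\circ$, and put
$$r_n^2=\rho^{-4}r^2(\hat q^2,\mathcal E),\qquad s_n^2=\rho^{-4}\tbinom n2^{-1}\mathbb E_\circ H^\circ(Y_1,Y_2)^2\le r_n^2.$$
We may assume that $r_n$ is bounded.

**Variances.** By the Hoeffding decomposition,
$$\operatorname{var}_f\hat q^2\ge\tbinom n2^{-1}\min_{A\in L^2(g)}\mathbb E_f\{\Phi_n(Y_1,Y_2)-A(Y_1)-A(Y_2)\}^2.$$
At $f^\circ$ the right side equals $\rho^4s_n^2$. On $\Omega_n$ we have $g/g^\circ\to1$ uniformly, so it is at least $(1-o(1))\rho^4s_n^2$. At all these densities, the absolute bias is therefore at most $\rho^2(r_n^2-s_n^2+o(1))^{1/2}$.

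**Means.** The symmetry of $\Omega_n$ and $\int\xi g^\circ=0$ give
$$\mathbb E_{0,u}\hat q^2-\mathbb E_\circ\hat q^2=\iint H^\circ(y,y')\,\mathbb E[\xi(y)\xi(y')\mid\Omega_n]\,g^\circ(y)g^\circ(y')\,dy\,dy'.$$
As an operator on $L^2(g^\circ)$, the conditional covariance lies between $0$ and $\mathsf K/(n\mathbb P(\Omega_n))$. Its Hilbert–Schmidt norm is thus at most $(\sqrt2\tau_u+o(1))/n$. By Cauchy–Schwarz, the difference of the means is at most $\rho^2s_n(\tau_u+o(1))$.

**Conclusion.** Property (c) now gives
$$|u|\le2(r_n^2-s_n^2)^{1/2}+\tau_us_n+o(1)\le r_n(4+\tau_u^2)^{1/2}+o(1).$$
Rescale the drift $\mu^*$ in (A.1) below as in (1.3). This gives a drift $\mu$ with
$$\int t^\beta\mu=L,\qquad\int\mu^2=8\beta v,\qquad\Big(\int\mu\Big)^2=(4+8\beta)Q_\beta\Gamma(L,v).$$
Take $u_i=2^{-\beta/m}\int_{t_{i-1}}^{t_i}\mu$. Then $u\in\Theta_m(L)$, $\tau_u^2\le8\beta$, and $|u|\to\int\mu$ as $m\to\infty$. Hence $\liminf_n r_n^2\ge Q_\beta\Gamma(L,v)$. Take the supremum over $f^\circ$ and $L$, and apply Theorem 3.2 and (1.5). ∎

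## A Appendix

### A.1 Auxiliary results on the sequences

**Lemma A.1 (Consequences of (A$_\beta$)).** *For $t>0$ let $k(t)=\min\{k:\nu_k^4\ge t\rho^4\}$.*

*(a) We have $k(t)\to\infty$. For $k=k(t)+l$ with $l$ fixed,*
$$\sum_{0<|j|\le k}w_j^2=\frac{\nu_k^4}{\rho^4}\to t,\qquad\frac{\rho^2}{a_k^2}\to t^\beta,\qquad\max_{|j|\le k}w_j\to0.$$

*(b) We have $\rho^4=n^{-4\beta/(2\beta+1)+o(1)}$ and $k(t)=o(n^2)$.*

*(c) If $\beta<1/2$, then $B_k\le Ca_k^4S_k$. If $\beta>1/2$, then $\sup_kB_k<\infty$.*

*Proof of Lemma A.1.* Note that $S_k\ge2k$. Any fixed number of the last summands of $S_k$ are each asymptotic to $|\varphi_k|^{-4}$. Hence $|\varphi_k|^{-4}=o(S_k)$, and so $\max_{|j|\le k}|\varphi_j|^{-4}=o(S_k)$. In particular $S_{k+1}\simeq S_k$, and (A$_\beta$) gives $a_{k+1}\simeq a_k$.

Let $\kappa=\min\{k:a_k^4\le\nu_k^4\}$, which tends to infinity. Then
$$a_\kappa^4\le\nu_\kappa^4\simeq\nu_{\kappa-1}^4<a_{\kappa-1}^4\simeq a_\kappa^4,$$
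so $\rho^4=a_{\kappa-1}^4\wedge\nu_\kappa^4\simeq a_\kappa^4\simeq S_\kappa/n^2$. Consequently $S_{k(t)+l}\simeq tS_\kappa$, which proves (a).

Let $l_i=\min\{k:S_k\ge2^i\}$. Then $S_{l_i}\simeq2^i$ and $a_{l_{i+1}}^2/a_{l_i}^2\to2^{-\beta}$. By monotonicity, $a_k^2=S_k^{-\beta+o(1)}$. Taking $k=\kappa$ gives the order of $\rho^4$. Together with $k(t)\le S_{k(t)}=O(n^2\rho^4)$, this proves (b).

Finally, $y_i=2^ia_{l_i}^4$ satisfies $y_{i+1}/y_i\to2^{1-2\beta}$ and $B_{l_{i+1}}-B_{l_i}\le Cy_i$. For $\beta>1/2$ these bounds are summable. For $\beta<1/2$ and $l_i<k\le l_{i+1}$, they give $B_k\le C'y_{i+1}\le2C'a_k^4S_k$. ∎

### A.2 Auxiliary results on the Brownian problem

Let $M^{(m)}(L,v)$ be the minimax risk for estimating $|u|$, $u\in\Theta_m(L)$, from independent observations $z_i\sim\mathcal N(u_i,v\Delta_i)$.

We use the minimax theorem of Wald (1950) in the following form. In a finite-dimensional Gaussian location model with compact parameter set, continuous target and squared loss, a least favourable prior exists, its Bayes risk is the minimax risk, and its Bayes rule is minimax. Here this rule is a posterior mean, hence bounded and continuous.

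**Lemma A.2 (Finite-dimensional approximation).**

*(a) $M^{(m)}(L,v)$ is the supremum of the Bayes risks of finitely supported priors. It is at most $M_\beta\Gamma(L,v)$ and converges to this value as $m\to\infty$.*

*(b) There is a bounded continuous function $\delta_m$ on $\mathbb R^N\times[0,R^2]\times[2,\bar v]$ such that, for all $(L,v)$ in this range and all $u\in\Theta_m(2^{\beta/m}L)$,*
$$\mathbb E_{u,v}(\delta_m(z,L,v)-|u|)^2\le M_\beta\Gamma(2^{\beta/m}L,v)+1/m.$$

*Proof of Lemma A.2.* (a) Rules may be truncated to the range of $|u|$, and their risk functions are then equicontinuous. Discretising the least favourable prior proves the first claim.

The step drifts $\sum_i(u_i/\Delta_i)\mathbf 1_{(t_{i-1},t_i]}$ with $u\in\Theta_m(L)$ form a submodel of (1.2), in which the increments $V(t_i)-V(t_{i-1})$ are sufficient. This gives the upper bound.

Conversely, put $L'=2^{-\beta/m}L$. A drift with $\int t^\beta\mu\le L'$ has block masses in $\Theta_m(L)$, and mass at most $L2^{-m\beta}$ beyond $t_N$. Estimate $\int\mu$ by $V(t_0)$ plus the minimax rule applied to the increments. Minkowski's inequality gives
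$$\{M_\beta\Gamma(L',v)\}^{1/2}\le(v2^{-m})^{1/2}+M^{(m)}(L,v)^{1/2}+L2^{-m\beta},$$
which proves the convergence.

(b) Fix $(L_0,v_0)$ and choose $L_1>L_0$ with
$$M_\beta\Gamma(2^{\beta/m}L_1,v_0)<M_\beta\Gamma(2^{\beta/m}L_0,v_0)+1/m.$$
The minimax rule for $(2^{\beta/m}L_1,v_0)$ is bounded, and the law of $z$ is continuous in $v$ in total variation, uniformly in $u$. By (a), this rule satisfies the required inequality for all $(L,v)$ near $(L_0,v_0)$. Cover the rectangle by finitely many such neighbourhoods and average the rules with a subordinate continuous partition of unity. Convexity of the loss preserves the inequality. ∎

The next proof uses a hardest one-dimensional subproblem, as in Donoho and Liu (1991). The idea of improving a minimax linear rule by a small nonlinear perturbation is due to Sacks and Strawderman (1982).

**Lemma A.3 (Bounds for the constant).** *The inequalities (1.5) hold for every $\beta>0$.*

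*Proof of Lemma A.3.* Take $L=v=1$ and define
$$T^{2\beta+1}=\frac{(\beta+1)(2\beta+1)}{4\beta},\qquad c=\frac{T^{-\beta}}2,\qquad\omega(t)=\big(1-(t/T)^\beta\big)_+.$$
Direct integration gives $\int\omega^2=2\beta c^2$, $\int t^\beta\omega=c/2$ and $\int\omega=(2\beta+1)c^2=Q_\beta$. Hence $\mu^*=2\omega/c$ satisfies
$$\int t^\beta\mu^*=1,\qquad\int(\mu^*)^2=8\beta,\qquad\Big(\int\mu^*\Big)^2=(4+8\beta)Q_\beta.\tag{A.1}$$

**Lower bound.** Put equal prior mass on $0$ and $\mu^*$. A sufficient statistic $z$ has law $\mathcal N(\pm\sqrt{2\beta},1)$. The posterior variance of the target is $\frac14(\int\mu^*)^2\operatorname{sech}^2(\sqrt{2\beta}\,z)$. Taking expectations gives the left inequality in (1.5).

**Strict upper bound.** The affine estimator $\hat\theta=c+\int\omega\,dV$ has error $c-b+\int\omega\,dW$, where $b=\int(1-\omega)\mu\in[0,2c]$. Its risk is $2\beta c^2+(c-b)^2\le Q_\beta$.

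Let $V'=\int_0^{2T}(1-\omega)\,dV$, with mean $b'=b-\int_{2T}^\infty\mu$. The moment constraint gives
$$2c-b\ge\int\{(t/T)^\beta-(1-\omega)\}\mu\ge(2^\beta-1)(b-b').$$
This inequality and $0\le b'\le b\le2c$ define a compact set of pairs $(b,b')$. On this set, $b\in\{0,2c\}$ forces $b'=b$.

By Gaussian integration by parts, the risk of $\hat\theta-\eta\sin(\pi V'/c)$ is at most
$$2\beta c^2+(c-b)^2-2\eta D(b,b')+\eta^2,$$
where
$$D(b,b')=\gamma_1(c-b)\sin(\pi b'/c)+\gamma_2\cos(\pi b'/c),$$
with $\gamma_1=\exp\{-\pi^2\operatorname{var}(V')/(2c^2)\}$ and $\gamma_2=\gamma_1(\pi/c)\int\omega(1-\omega)>0$.

Whenever $(c-b)^2=c^2$, we have $D=\gamma_2$. By compactness there is $\eta_0>0$ such that $D\ge\gamma_2/2$ whenever $(c-b)^2\ge c^2-\eta_0$. The maximal risk is therefore at most
$$Q_\beta+\eta^2-\min\{\eta\gamma_2,\ \eta_0-2\eta\|D\|_\infty\},$$
which is less than $Q_\beta$ for small $\eta>0$. ∎

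### A.3 Calculations for Illustration 3.4

If $|\varphi_j|\simeq cj^{-p}$, then $S_k\simeq2k^{4p+1}/((4p+1)c^4)$. For $a_j\simeq j^{-s}$ this gives (A$_\beta$) with $\beta=2s/(4p+1)$. Solving $a_\kappa^4\simeq S_\kappa/n^2$ yields
$$\rho^4\simeq\Big(\frac2{(4p+1)c^4n^2}\Big)^{4s/(4s+4p+1)}.$$
At the elbow $(a_j/|\varphi_j|)^6=O(j^{-3/2})$, so (B) holds, and $\Gamma(f)=\sqrt2L(f)\|g\|_2$. The first three rows now follow from Theorem 3.2, and the last two from Proposition 3.3.

With $x=\|f\|_a^2$ we have $v(f)\le2(1+\gamma x)$. Equality holds for $f=1+\sqrt{2x}\,a_{j_0}\cos(2\pi j_0\,\cdot)$, which is a density when $2xa_{j_0}^2\le1$. The function $(R^2-x)(1+\gamma x)^\beta$ increases strictly on $[0,x_*]$ and decreases on $[x_*,R^2]$. This proves the statements about $\max_{\mathcal E}\Gamma$.
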